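\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gp}{\mathcal{G}_{\mathrm{ph}}}

\title{Generalized Spectral Kernels without Spectral Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of density for the generalized spectral kernels of
Kom Samo and Roberts, starting only from the Weierstrass polynomial
approximation theorem. We first prove their stationary theorem, under weaker
hypotheses. Their main theorem, on nonstationary kernels, is false as printed:
a reflection symmetry defeats it already for a Gaussian envelope. We prove
every instance of it that is true. For each envelope we determine exactly which
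continuous kernels can be approximated, and hence exactly which envelopes
satisfy the printed statement. Finally, the same argument shows that one phase
per component makes the statement true for all envelopes. The convergence is
uniform on compact sets, and the target need not be bounded or have a spectral
measure.
\end{abstract}

\section{Introduction}

When a kernel is learned from data, the family from which it is drawn should be
rich enough to approximate any kernel one might have chosen by hand.\footnote{A
kernel is a real-valued, symmetric, positive semi-definite function.} Spectral
families pursue this aim with sums of sinusoids
\citep{lazaro,wilson}. \citet{ksr} multiplied the sinusoids by rescaled copies
of a positive kernel, which we call the \emph{envelope}, and stated two density
theorems: their Th.~3 for stationary kernels and their Th.~7, the main result,
for all bounded continuous kernels. Their nonstationary features have since
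been used elsewhere, for instance by \citet{ton}.

\medskip\noindent\textbf{Related work}\medskip

The original proofs take place in the frequency domain. They represent the
target by a spectral measure, using Bochner's theorem or its nonstationary
analogue, and split that measure by Lebesgue's decomposition. Wiener's Tauberian
theorem handles the absolutely continuous part, and a separate limit handles the
atoms. Singular continuous measures are set aside, as are kernels with no
spectral measure (the non-\emph{harmonizable} ones). \citet{dowling} also use
Wiener's theorem, for a variant in $L^2$.

The simplest earlier argument we know is that of \citet{shen} for stationary
kernels. It uses Bochner's theorem and the uniform convergence of random Fourier
features \citep{rahimi}, and then flattens the envelope. It gives positive
weights, but takes frequencies in all of $\R^d$, whereas the original theorem
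has real weights and frequencies in the positive orthant. Their nonstationary
theorem concerns a different family and harmonizable targets. They also report
that the analysis of \citet{ksr} is continued in the thesis of \citet{thesis},
which we have not been able to consult. \citet{dziedziul} study the
approximation of kernels by products of cosines through the theory of ridge
functions.

\citet{shen} point out that a real kernel may have a complex spectral measure.
\citet{jawaid} list Th.~7 of \citet{ksr} among the constructions that restrict
the spectral density, and note that its approximants need not be positive
semi-definite. These observations are the closest we know to the obstruction
described below. We are not aware of an earlier explicit counterexample, or of a
description of what the family does approximate.

Our contribution is a proof that never leaves the input domain. It uses none of
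the spectral theorems above and no probability, and so has no cases to
distinguish by type of spectrum. The individual devices are known. Obtaining
monomials from differences in a frequency parameter is standard for neural
networks \citep{leshno}. Patching with a partition of unity is the classical
route to the Stone--Weierstrass theorem for modules \citep[see][]{nachbin}.
Phases appear in \citet{rahimi}. The flattening of the envelope, and
Eq.~(\ref{eq:polar}) with zero phase, come from \citet{ksr}. We prove each of
these in the form we need.

Section~\ref{sct:int} contains our one lemma. Section~\ref{sct:stat} deduces the
stationary theorem, and section~\ref{sct:nonstat} treats the nonstationary one.
Section~\ref{sct:ex} applies the result to particular envelopes, and
section~\ref{sct:concl} concludes.

\section{Density of Generalized Spectral Kernels}

\subsection{Intuition and Background}
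\label{sct:int}

To approximate $k$ by an envelope times a sum of cosines, it is enough to
approximate the quotient of $k$ by the envelope by a sum of cosines. On a cube
this quotient is simply a continuous function. The only obstacle is parity:
cosines without phases are \emph{even}, that is, $f(-z)=f(z)$.

We say that a family \emph{approximates} a function on $\R^m$ if it comes
arbitrarily close to it uniformly on each cube $[-R,R]^m$. Choosing a member
within $1/n$ on $[-n,n]^m$ then gives one sequence that converges uniformly on
compact sets. In particular it converges pointwise, which is the notion of
density in \citet{ksr}.

\begin{theorem}[Weierstrass]
\label{theo:w}
Every continuous real function on a cube $Q=[-R,R]^m$ is a uniform limit of real
polynomials.
\end{theorem}

\begin{lemma}
\label{lem:cos}
Every continuous real function $f$ on $Q$ is a uniform limit of real linear
combinations of functions $\cos(2\pi\omega^Tz+\phi)$ with
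$\omega\in(0,\infty)^m$ and $\phi\in\R$. If $f$ is even, all the phases $\phi$
may be taken to be $0$.
\end{lemma}

\begin{proof}
Approximate $f$ by a polynomial $p$. If $f$ is even, replace $p$ by
$(p(z)+p(-z))/2$, which does not increase the error and keeps only monomials of
even degree. A monomial of degree $N=n_1+\dots+n_m$ satisfies
\[
\prod_{l=1}^m z_l^{n_l}
=\lim_{t\downarrow0}\;\operatorname{Re}\Bigg[e^{it(z_1+\dots+z_m)}
\prod_{l=1}^m\Big(\frac{e^{itz_l}-1}{it}\Big)^{n_l}\Bigg]
\]
uniformly on $Q$, since $|e^{is}-1-is|\le s^2/2$ for real $s$. Multiplied out,
the real part is a real linear combination of functions
$\cos(2\pi\omega^Tz-N\pi/2)$ with $\omega\in\frac{t}{2\pi}\{1,2,\dots\}^m$. For
even $N$ these equal $\pm\cos(2\pi\omega^Tz)$.
\end{proof}

\subsection{Stationary Kernels}
\label{sct:stat}

We write $\odot$ for the entrywise product. Scales $\gamma$ range over
$(0,\infty)^d$.

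\begin{theorem}
\label{theo:stat}
Let $h:\R^d\to(0,\infty)$ be continuous and even, and fix a scale $\gamma$. The
functions
\[
\sum_{j=1}^K\alpha_j\,h(\tau\odot\gamma)\cos(2\pi\omega_j^T\tau),
\qquad K\ge1,\quad\alpha_j\in\R,\quad\omega_j\in(0,\infty)^d,
\]
approximate every continuous even function $k$ on $\R^d$.
\end{theorem}

\begin{proof}
On a cube, apply Lemma~\ref{lem:cos} to the even function
$k(\tau)/h(\tau\odot\gamma)$, and multiply by the bounded function
$h(\tau\odot\gamma)$.
\end{proof}

Stationary kernels are even, so this contains Th.~3 of \citet{ksr}, including
the singular continuous case omitted from their proof. Continuity of the target
is implicit in their statement, and we comment on it in
Appendix~\ref{app:tech}.

\subsection{Nonstationary Kernels}
\label{sct:nonstat}

Write $z=(x,y)\in\R^d\times\R^d$. A function $f$ is \emph{symmetric} if
$f(x,y)=f(y,x)$, and even if $f(-x,-y)=f(x,y)$. For $a,b\in\R^d$ and
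$\phi\in\R$, put
\[
\Psi_{a,b,\phi}(x)=
\begin{pmatrix}
\cos(2\pi a^Tx+\phi)+\cos(2\pi b^Tx)\\
\sin(2\pi a^Tx+\phi)+\sin(2\pi b^Tx)
\end{pmatrix},
\qquad
P_{a,b,\phi}(x,y)=\Psi_{a,b,\phi}(x)^T\Psi_{a,b,\phi}(y).
\]
Given an envelope $k^*$, let $k^*_\gamma(x,y)=k^*(x\odot\gamma,y\odot\gamma)$.
The family of \citet{ksr} is
\begin{equation}
\label{eq:G}
\G=\Big\{\sum_{j=1}^K\alpha_j\,k^*_{\gamma_j}P_{a_j,b_j,0}\;:\;
K\ge1,\ \alpha_j\in\R,\ \gamma_j\in(0,\infty)^d,\ a_j,b_j\in\R^d\Big\}.
\end{equation}
We write $\Gp$ for the family in which each term may have its own phase
$\phi_j$.

Their Th.~7 asserts that, whenever $k^*$ is a continuous, integrable, strictly
positive kernel, every bounded continuous kernel is a pointwise limit of members
of $\G$. However, replacing $x$ by $-x$ only changes the sign of the second
entry of $\Psi_{a,b,0}(x)$. Hence \emph{every $P_{a,b,0}$ is even}. To see the
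effect, consider the rank-one kernels
\begin{equation}
\label{eq:gauss}
g_c(x,y)=e^{-\|x-c\|^2-\|y-c\|^2},\quad c\in\R^d,
\qquad\text{for which}\qquad
\frac{g_c(x,y)}{g_c(-x,-y)}=e^{4c^T(x+y)}.
\end{equation}
They are bounded, continuous, integrable and strictly positive.

\begin{proposition}
\label{prop:false}
If $k^*=g_0$ and $c\ne0$, then $g_c$ is not a pointwise limit of members of
$\G$. Thus Th.~7 of \citet{ksr} is false as stated, in every dimension.
\end{proposition}

\begin{proof}
All members of $\G$ are then even, and so are their pointwise limits. By
Eq.~(\ref{eq:gauss}), $g_c$ is not even.
\end{proof}

Only the envelope can distinguish $z$ from $-z$. It fails to do so on the set
\[
Z=\{z\in\R^{2d}: k^*_\gamma(z)=k^*_\gamma(-z)\text{ for every scale }\gamma\}.
\]
Our main result says that there is no other obstruction.

\begin{theorem}
\label{theo:main}
Let $k^*$ be continuous, symmetric and strictly positive, and let $k$ be a
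continuous symmetric function on $\R^d\times\R^d$.
\begin{enumerate}
\item[(i)] If $k(z)=k(-z)$ for all $z\in Z$, then $\G$ approximates $k$.
Otherwise $k$ is not even a pointwise limit of members of $\G$.
\item[(ii)] Every bounded continuous kernel is a pointwise limit of members of
$\G$ if and only if $Z=\{(x,-x):x\in\R^d\}$.
\item[(iii)] $\Gp$ always approximates $k$, even if all the scales $\gamma_j$
equal one prescribed value.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. In outline, (iii) is the division used for
Th.~\ref{theo:stat}. For (i) we match $k$ at each pair of points $\pm w$ by a
combination of envelopes, and average these combinations with even weights.
\end{proof}

Part (i) decides the printed statement for every pair of envelope and target
that it covers, with the family unchanged. Part (iii) gives its full conclusion
for every envelope.

\medskip\noindent\textbf{Remarks:} As in the original theorem, the weights
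$\alpha_j$ are real, so an approximant need not be a kernel. The following
supplement, which is not used above, addresses this.

\begin{proposition}
\label{prop:psd}
Let $k^*$ be a continuous, strictly positive kernel. The positive semi-definite
members of $\Gp$ approximate every continuous kernel. On the other hand, if
$k^*$ is bounded, the kernel $\sin(x_1)\sin(y_1)$ is not a pointwise limit of
members of $\G$ with all $\alpha_j\ge0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:psd}.
\end{proof}

\section{Examples}
\label{sct:ex}

\noindent\textbf{Even envelopes}: If $k^*$ is even then $Z=\R^{2d}$, so $\G$
approximates a continuous kernel exactly when that kernel is even. This applies
to the envelopes $k_1(x)k_1(y)$, with $k_1$ a squared exponential or Mat\'ern
function, in the experiments of \citet{ksr}.

\medskip\noindent\textbf{Off-centre Gaussians}: Let $k^*=g_c$, where no
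coordinate of $c$ vanishes. By Eq.~(\ref{eq:gauss}), $(x,y)\in Z$ means that
$\sum_l\gamma_lc_l(x_l+y_l)=0$ for all $\gamma$, that is, $x+y=0$. For these
envelopes the printed theorem holds word for word.

\medskip\noindent\textbf{One-sided inputs}: Let $k$ be a continuous kernel on
$[0,\infty)^d$. With absolute values taken entrywise, $k(|x|,|y|)$ is an even
continuous kernel on $\R^d$ extending it. By Th.~\ref{theo:main}(i), $\G$
approximates this extension whatever the envelope. The obstruction is therefore
invisible on domains such as $(0.01,1]$, where \citet{ksr} ran their
nonstationary experiment.

\section{Conclusion}
\label{sct:concl}

The density properties of generalized spectral kernels follow from polynomial
approximation and attention to parity. The stationary theorem holds as intended.
The nonstationary theorem holds precisely when the rescaled envelopes
distinguish $(x,y)$ from $(-x,-y)$ for all $x+y\ne0$. A phase in each component
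removes this condition, and an off-centre Gaussian envelope satisfies it.

\appendix
\section*{Appendix}

\section{Proof of Th.~\ref{theo:main}}
\label{app:main}

Fix a cube $Q=[-R,R]^{2d}$. A bar denotes closure in the uniform norm on $Q$, so
that $\overline{\G}$ and $\overline{\Gp}$ are closed linear spaces.

\medskip\noindent\textbf{\underline{Part (iii)}.}
Let $C(x,y)=\cos(2\pi(a^Tx-b^Ty)+\phi)$. Expanding the inner product gives
\[
P_{a,b,\phi}(x,y)=C(x,y)+C(y,x)+\cos(2\pi a^T(x-y))+\cos(2\pi b^T(x-y)),
\]
and therefore
\begin{equation}
\label{eq:polar}
C(x,y)+C(y,x)=\big(P_{a,b,\phi}-\tfrac14P_{a,a,0}-\tfrac14P_{b,b,0}\big)(x,y).
\end{equation}
Let $f$ be continuous and symmetric on $Q$, and approximate it by a cosine sum
$s$ from Lemma~\ref{lem:cos}. Then $(s(x,y)+s(y,x))/2$ is at least as close to
$f$. By Eq.~(\ref{eq:polar}) it is a linear combination of functions
$P_{a,b,\phi}$, with all phases zero if $f$ is even. Multiplying by
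$k^*_\gamma$, which is bounded on $Q$, we obtain for every $\gamma$
\begin{equation}
\label{eq:mod}
fk^*_\gamma\in\overline{\Gp},
\qquad\text{and}\qquad
fk^*_\gamma\in\overline{\G}\quad\text{if $f$ is also even.}
\end{equation}
No scale other than $\gamma$ was used, so $f=k/k^*_\gamma$ proves (iii).

\medskip\noindent\textbf{\underline{Part (i)}.}
If $z\in Z$, every member of $\G$ takes equal values at $z$ and $-z$, because
$P_{a,b,0}$ is even. The same then holds for every pointwise limit.

Conversely, suppose that $k(z)=k(-z)$ on $Z$. For each $w\in Q$, some linear
combination $v_w$ of the envelopes $k^*_\gamma$ agrees with $k$ at both $w$ and
$-w$. Indeed, the span of the vectors $(k^*_\gamma(w),k^*_\gamma(-w))$ in $\R^2$
is closed, so letting $\gamma\to0$ shows that it contains $(1,1)$. This suffices
if $w\in Z$. If $w\notin Z$, the span also contains a vector off the diagonal,
and so is all of $\R^2$.

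Given $\varepsilon>0$, put
\[
\rho_w(z)=\max\big\{0,\ \varepsilon-|v_w(z)-k(z)|-|v_w(-z)-k(-z)|\big\}.
\]
This function is continuous, symmetric and even, and $\rho_w(w)=\varepsilon$. By
compactness there is a finite set $W\subset Q$ such that
$\rho=\sum_{w\in W}\rho_w$ is positive on $Q$. By Eq.~(\ref{eq:mod}),
\[
u=\sum_{w\in W}\frac{\rho_w}{\rho}\,v_w\ \in\ \overline{\G}.
\]
The weights $\rho_w/\rho$ are non-negative and sum to $1$, and
$|v_w-k|<\varepsilon$ wherever $\rho_w>0$. Hence $|u-k|<\varepsilon$ on $Q$. As
$\varepsilon$ was arbitrary, $k\in\overline{\G}$.

\medskip\noindent\textbf{\underline{Part (ii)}.}
Every symmetric function takes equal values at $(x,-x)$ and $(-x,x)$. So $Z$
contains all points $(x,-x)$, and if it contains no others then (i) applies to
every continuous kernel. If instead $(x,y)\in Z$ and $c=x+y\ne0$, then by
Eq.~(\ref{eq:gauss}) the bounded continuous kernel $g_c$ violates the condition
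in (i). \qed

\section{Proof of Prop.~\ref{prop:psd}}
\label{app:psd}

Let $k$ be a continuous kernel, $B=[-R,R]^d$ and $\varepsilon>0$. Take a
continuous partition of unity $u_1,\dots,u_N$ on $B$, with $u_i$ supported
within distance $\delta$ of a point $\xi_i\in B$. For small $\delta$, uniform
continuity puts $\sum_{i,j}k(\xi_i,\xi_j)u_i(x)u_j(y)$ within $\varepsilon$ of
$k$ on $B\times B$. Replacing each $u_i$ by a sufficiently close cosine sum
$s_i$ from Lemma~\ref{lem:cos} gives a function
\[
q(x,y)=\sum_{i,j}k(\xi_i,\xi_j)\,s_i(x)s_j(y)
\]
within $2\varepsilon$ of $k$ on $B\times B$. It is a kernel on all of $\R^d$,
since the matrix $(k(\xi_i,\xi_j))$ is positive semi-definite. By the product
formula for cosines, $q$ is a linear combination of functions $C$ as in
Appendix~\ref{app:main}. Being symmetric, it is a linear combination of
functions $P_{a,b,\phi}$ by Eq.~(\ref{eq:polar}). Hence
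$q\,k^*_\gamma/k^*(0,0)$ lies in $\Gp$. It is a product of kernels, hence a
kernel by the Schur product theorem, and it tends to $q$ uniformly on
$B\times B$ as $\gamma\to0$. (Approximants of this shape, with a positive
semi-definite matrix of amplitudes, are used by \citealp{shen}.)

For the second assertion let $M=\sup k^*$. We have $P_{a,b,0}(x,x)\le4$, with
equality at $x=0$. So any $f\in\G$ with non-negative weights satisfies
\[
f(x,x)\le4M\sum_j\alpha_j=\frac{M}{k^*(0,0)}\,f(0,0).
\]
The inequality between the outer terms passes to pointwise limits, and
$\sin(x_1)\sin(y_1)$ violates it. \qed

\section{Technical discussion on Th.~\ref{theo:stat} and Th.~\ref{theo:main}}
\label{app:tech}

\noindent\textbf{The step that fails in the original proof}: Appendix~C of
\citet{ksr} writes a real kernel as
$k(x,y)=\int e^{2\pi i(\omega_1^Tx-\omega_2^Ty)}
f(\omega_1,\omega_2)\,d\omega_1d\omega_2$
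and treats $f$ as symmetric. In general $f$ is only Hermitian. The function
$f(\omega_2,\omega_1)$ is the spectral density of $k(-x,-y)$, so symmetrizing
$f$ replaces $k$ by its even part.

\medskip\noindent\textbf{Continuity of stationary targets}: The original
stationary theorem assumes continuity through Bochner's theorem, and the
assumption cannot simply be dropped. The indicator of $\mathbb{Q}^d$ is a
nowhere continuous stationary kernel, whereas by Baire's theorem a pointwise
limit of a sequence of continuous functions has points of continuity. If density
is instead understood as approximation on each finite set, then
Th.~\ref{theo:stat} covers discontinuous kernels too, because on a finite set
any even function agrees with a continuous even one.

\medskip\noindent\textbf{Zero scales}: Allowing coordinates of $\gamma$ to
vanish changes nothing. Our approximants use only positive scales, and by
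continuity the equalities defining $Z$ extend to all $\gamma\in[0,\infty)^d$.

\end{document}
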